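# Certifying significant combinations of features: sharp Gaussian tail bounds from a zero-free strip

Claude

*Autonomous unpublished manuscript*

## Abstract

Significant pattern mining compares $p$-values with extremely small thresholds. When a covariate is present, these $p$-values usually come from a normal approximation, whose error can exceed the threshold by many orders of magnitude. Conditioning also makes the observations dependent, which complicates any finite-sample analysis.

We prove a tail inequality that assumes no independence. Let $X$ be a bounded random variable whose moment generating function has no zeros in the strip $|\mathrm{Im}\,t|<\pi/h$. Let $r$ be the signed square root of twice its Chernoff exponent, and $\bar\Phi$ the standard normal tail. Then, for every $s$,
$$P(X\ge s+h)\le\bar\Phi(r(s))\le P(X>s-h),$$
and the shift $h$ is optimal. This strengthens the Michelen-Sahasrabudhe central limit theorem for zero-free sectors to an inequality that locates every quantile. It gives certified conditional $p$-values for binary or continuous targets and for one or two categorical covariates. It also gives a version of the FACS algorithm whose $p$-values are valid at every level and whose pruning criterion still costs $O(k\log k)$ for $k$ categories.

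## 1 Introduction

A search through all combinations of features involves so many tests that only very small $p$-values survive the correction for multiplicity. Tarone's criterion [2, 3] makes such a search feasible. Papaxanthos, Llinares-López, Bodenham and Borgwardt [1] combined it with the Cochran-Mantel-Haenszel (CMH) test, and their FACS algorithm corrects for a categorical confounder at almost no computational cost. They name continuous data and additional covariates as open directions.

The error guarantee of FACS requires the $\chi^2$ approximation to be valid at the corrected threshold, and this can fail badly. Take one category with 100 individuals, each carrying a feature that nobody else has, and label one individual at random as a case. That individual's feature has CMH statistic 100 and nominal $p$-value below $10^{-22}$, although its exact $p$-value is $0.01$. FACS therefore makes a false discovery with probability one. Geneticists know this effect and counter it with saddlepoint approximations [4], which are accurate in practice but are not bounds.

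*We look for a condition on the null distribution, compatible with conditioning on covariates, that turns the saddlepoint approximation into an inequality at every sample size and every level.*

A zero-free strip for the moment generating function is such a condition, and its width determines the continuity correction. Generating functions multiply over independent strata, so the correction does not grow with the number of strata.

Section 2 states the problem and reviews earlier work. Section 3 presents the inequality, and Section 4 applies it. All proofs are in the Supplementary Material.

## 2 Problem statement and related work

Section 2.1 describes the tests to be certified. Sections 2.2 and 2.3 introduce the two notions that our result connects: the signed root and the zeros of the generating function.

### 2.1 Conditional tests at very small significance levels

We have $n$ independent, identically distributed observations, each with binary features, a target $y_i\in[0,1]$ and a category $c_i\in\{1,\dots,k\}$. For a feature subset $\mathcal S$, let $z_{i,\mathcal S}$ indicate that observation $i$ has all features in $\mathcal S$. Category $j$ has $n_j$ observations, of which $x_j$ carry $\mathcal S$.

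Under the null hypothesis $Z_{\mathcal S}\perp\!\!\!\perp Y\mid C$, condition on the targets, the categories and the supports $x_j$. The carriers then form independent uniform samples without replacement from the categories. The test statistic is $X=\sum_i z_{i,\mathcal S}\,y_i$. For binary targets, the CMH test standardizes $X$ and treats it as normal.

**Our goal:** *Bound the tails of statistics such as $X$ from both sides, with explicit constants and with no restriction on the level, the class ratios, or the number and sizes of the categories.*

### 2.2 The signed root

Throughout, $X$ is a bounded, non-constant random variable with mean $\mu$ and variance $\sigma^2$, and $[a,b]$ is the convex hull of its support. Define
$$M(t)=Ee^{tX},\qquad K=\log M,\qquad I(s)=\sup_{t\in\mathbb R}\{ts-K(t)\},\qquad r(s)=\mathrm{sgn}(s-\mu)\sqrt{2I(s)}.$$
The *signed root* $r$ is nondecreasing, continuous on $(a,b)$ and infinite outside $[a,b]$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

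The quantity $\bar\Phi(r(s))$ is the leading term of the Lugannani-Rice approximation [5], and Robinson [6] developed saddlepoint approximations for permutation tests. He et al. [7] point out that these give no computable bound on a permutation $p$-value. Niu et al. [8] bound the relative error in finite samples for independent summands, in terms of unspecified universal constants. Tian et al. [9] bound the additive error of the normal approximation for stratified permutations.

Exact inequalities are known for particular families. For the binomial law, Zubkov and Serov [10], completing work of Alfers and Dinges [11], showed that $\bar\Phi(r(s))$ lies between consecutive tail probabilities. Harremoës and Tusnády [12] treated the Poisson law and raised the question of which distributions have this property; see also [13].

### 2.3 Normal approximation from zero-free regions

Zero-free regions of generating functions yield central limit theorems without independence [14]. The closest result to ours is due to Michelen and Sahasrabudhe [15]. Suppose that $X\in\{0,\dots,n\}$ and that $Ez^X$ has no zero in the sector $|\arg z|<\Delta$. They show that $X$ is then within Kolmogorov distance $O(1/(\Delta\sigma))$ of a normal law. Eremenko and Fryntov [16] prove a related result. An additive bound of this size says nothing about the probabilities that matter in pattern mining.

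**Our contribution:** *The same hypothesis locates every quantile of $X$ to within $\pi/\Delta$. The constant $\pi$ is optimal, and $X$ need not be integer-valued.*

## 3 Our contribution: tail bounds from a zero-free strip

Section 3.1 states the results and Section 3.2 outlines the argument. Sections 3.3 and 3.4 describe its two main steps.

### 3.1 Overview and contributions

**Definition 1** *A number $h>0$ is a* step *of $X$ if $M(t)\ne0$ whenever $|\mathrm{Im}\,t|<\pi/h$.*

The range $b-a$ is always a step, because $e^{t(X-(a+b)/2)}$ has positive real part in the corresponding strip. A common step of independent variables is a step of their sum. An integer variable with a zero-free sector $|\arg z|<\Delta$ has step $\pi/\Delta$.

**Theorem 1** *If $h$ is a step of $X$, then for every real $s$*
$$P(X\ge s+h)\;\le\;\bar\Phi(r(s))\;\le\;P(X>s-h).\tag{1}$$
*Neither inequality remains true in general if the shift $h$ is replaced by $ch$ with a constant $c<1$.*

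The theorem has consequences that involve only the mean and the variance. Let $\psi(u)=(1+u)\log(1+u)-u$.

**Corollary 1** *Let $h$ be a step of $X$.*

*(i) For $d\ge0$, both $P(X-\mu\ge d+h)$ and $P(\mu-X\ge d+h)$ are at most $\bar\Phi\big(\tfrac{\sigma}{h}\sqrt{2\psi(hd/\sigma^2)}\big)$.*

*(ii) $X$ can be coupled with a standard normal $Z$ so that $|X-\mu-\sigma Z|\le h(1+Z^2/4)$ almost surely.*

*(iii) $\sup_s|P(X\le s)-\Phi((s-\mu)/\sigma)|\le0.71\,h/\sigma$.*

Part (i) is a Bennett inequality with the exact variance and a Gaussian tail. Part (ii) has the form of Tusnády's lemma for the symmetric binomial law [17]. Part (iii) recovers the sector theorem of [15] with a small explicit constant.

### 3.2 High-level description of the proof

We place one contour integral between the tail of $X$ and the Gaussian tail. Its definition uses a monotonicity property of the phase of $M$, which we prove by a reflection argument in the spirit of [15, 16]. On a zero-free strip, $K$ denotes the analytic logarithm of $M$ with $K(0)=0$.

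**Lemma 1** *Suppose $M\ne0$ on $|\mathrm{Im}\,t|<\Delta$, and let $0<\eta<\Delta$. Then $\mathrm{Im}\,K'(\tau+i\eta)>0$ for all real $\tau$. Moreover, $\tau\mapsto\mathrm{Im}\,K(\tau+i\eta)/\eta$ is an increasing bijection from $\mathbb R$ onto $(a,b)$.*

By rescaling and passing to a limit, it will suffice to work under the following assumption:
$$M\ne0\text{ on }|\mathrm{Im}\,t|<\Delta\text{ for some }\Delta>\pi,\qquad s\in(a,b),\qquad s\ne\mu.\tag{N}$$
Put $\xi(\tau)=\mathrm{Im}\,K(\tau+i\pi)/\pi$, and let $\tau_s$ solve $\xi(\tau_s)=s$. Let $\mathcal C(\tau)$ be a path from $\tau-i\pi$ to $\tau+i\pi$ in $|\mathrm{Im}\,t|\le\pi$ that meets the real axis once, at a positive point. Define
$$J(s)=\frac1{2\pi i}\int_{\mathcal C(\tau_s)}\frac{M(t)e^{-st}}{e^t-1}\,dt.\tag{2}$$

### 3.3 From the tail to the contour integral

If $X$ is integer-valued and $s$ is an integer, an integral of the form (2) equals $P(X\ge s+1)$, by Cauchy's formula. In general it is the expectation of an entire function that interpolates a step function, of the kind studied by Graham and Vaaler [18]. This interpolant oscillates around the step function, so a pointwise comparison is impossible.

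The oscillating error nevertheless has a definite sign on average. The reason is that zero-freeness forces a certain Laplace transform to change sign as often as Descartes' rule of signs permits. The next lemma determines the signs of the truncations of any such transform.

**Lemma 2** *Let $q_1<\dots<q_m$ cut $\mathbb R$ into open intervals $U_0,\dots,U_m$, listed from left to right. Let $\nu$ be a compactly supported finite signed measure with no mass at the $q_i$ and with $(-1)^i\nu\ge0$ on $U_i$. Put $L(\tau)=\int e^{\tau x}d\nu(x)$, and suppose that $(-1)^iL(u_i)>0$ at points $u_0<\dots<u_m$. Then for $1\le j\le m$,*
$$A_j(\tau):=(-1)^j\int_{x>q_j}e^{\tau x}d\nu\ge0\quad\text{for }\tau\le u_j,$$
$$B_j(\tau):=(-1)^{j-1}\int_{x<q_j}e^{\tau x}d\nu\ge0\quad\text{for }\tau\ge u_{j-1}.$$

This lemma takes the place of independence, and it gives the first half of the comparison.

**Lemma 3** *Under (N), $P(X\ge s+1)\le J(s)$.*

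### 3.4 From the contour integral to the Gaussian tail

The endpoint $\tau_s$ was chosen so that the path in (2) can be moved onto the curve of steepest descent. We then make the change of variables of Lugannani and Rice [5]. Instead of expanding the integrand, we compare two angles by the maximum principle.

**Lemma 4** *Under (N), $J(s)\le\bar\Phi(r(s))$.*

## 4 Applications

Section 4.1 finds steps for conditional tests, and Section 4.2 uses them within FACS. Section 4.3 gives examples with other forms of dependence.

### 4.1 Conditional tests with one or two covariates

Allow a second covariate $c'_i\in\{1,\dots,\ell\}$, where $\ell=1$ means that it is absent. Consider the sets $B\subseteq\{1,\dots,n\}$ with a prescribed size in each category of the first covariate and in each category of the second, and assume that such sets exist. Draw one with probability proportional to $\prod_{i\in B}\lambda_i$, for given $\lambda_i>0$.

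**Theorem 2** *For any weights $w_i\in[0,1]$, the statistic $X=\sum_{i\in B}w_i$ has step $h=2^{\ell-1}$. Hence, unless $X$ is constant, the exact $p$-value of an observed value $s$ satisfies*
$$\bar\Phi(r(s+h))\le P(X\ge s)\le\bar\Phi(r(s-h)).\tag{3}$$

For $\ell=1$, the zero-free strip comes from the classical half-plane property of elementary symmetric polynomials. For $\ell>1$ we follow the treatment of partition constraints by Alimohammadi et al. [19]. The new conclusion is (3).

Taking $\ell=1$, $\lambda_i=1$ and $w_i=y_i$ gives the test of Section 2.1, including continuous targets. For binary targets, (1) also shows that the upper bound in (3) is at most $P(X\ge s-1)$. Certification therefore costs at most one count.

For two covariates, suppose that the labels are binary and that, given the pattern and the covariates, their log-odds are $\alpha_{c_i}+\beta_{c'_i}+\log\lambda_i$ with unknown $\alpha,\beta$. Given the number of cases in each category of each covariate, the set $B$ of cases has the law above. With $w_i=z_{i,\mathcal S}$, Theorem 2 certifies the exact conditional test without splitting the data into $k\ell$ strata. Correcting for sex together with any number of ancestry groups, for example, requires a shift of 2.

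For fixed $\ell$, dynamic programming over the category counts evaluates $M(t)$ in polynomially many arithmetic operations. Obtaining $r$ is then a one-dimensional concave maximization.

### 4.2 A certified version of FACS

Return to Section 2.1. Let $\bar y_j$ and $s_j^2$ be the mean and the sample variance of the targets in category $j$, with divisor $n_j-1$ and with $s_j^2=0$ if $n_j=1$. The centred statistic and its null variance are
$$D=X-\sum_jx_j\bar y_j,\qquad V=\sum_jv_j(x_j),\qquad\text{where } v_j(x)=x(1-x/n_j)s_j^2 .$$
We replace the statistic $D^2/V$ by
$$T^\circ=2V\psi\big((|D|-1)_+/V\big),\qquad p^\circ=1-F_{\chi^2_1}(T^\circ),$$
with $T^\circ=0$ if $V=0$. The ratio of the two statistics tends to one when $|D|\to\infty$ and $|D|/V\to0$.

As in [1], pruning uses a lower envelope. This is the smallest $p^\circ$ attainable with any supports $x'_j\le x_j$, and it bounds from below the $p$-value of every superset of $\mathcal S$.

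**Proposition 1** *Under the null law, $P(p^\circ\le\delta)\le\delta$ for all $\delta\in(0,1)$. For binary labels, if no $x_j$ exceeds the size of the smaller class in category $j$, the lower envelope can be computed in $O(k\log k)$ time. For arbitrary targets and supports, after the targets have been sorted once, it can be computed in $O(m\log m)$ time, where $m=k+\sum_jx_j$.*

Tarone's union bound now holds without approximation, under its usual hypothesis that each null table has its permutation law given the margins of all tables. This is the case, for example, when the feature vector is independent of the target given the covariate.

### 4.3 Other dependent statistics

**Rank tests:** Without ties, the generating function of the Wilcoxon rank sum in category $j$ is a monomial times a Gaussian binomial coefficient. Its nonzero zeros are roots of unity of order between 2 and $n_j$. The stratified rank sum therefore has step $\max_jn_j/2$.

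**Correlated labels:** Suppose that labels $\epsilon_i=\pm1$ follow a zero-field ferromagnetic Ising model on an arbitrary graph, and let $X=\sum_iw_i\epsilon_i$ with $w_i\ge0$. The Lee-Yang theorem gives $M(t)=\prod_j(1+t^2/\eta_j^2)$ with $\eta_j>0$ [20]. The fourth cumulant is then $\kappa_4=-12\sum_j\eta_j^{-4}$. Hence Theorem 1 and Corollary 1 hold with $h=\pi(|\kappa_4|/12)^{1/4}$, at every temperature.

## 5 Conclusions

The distance from the real axis to the zeros of the moment generating function controls the whole distribution of a bounded statistic, with an optimal constant. In pattern mining this gives (i) conditional $p$-values that are valid at every level, (ii) continuous targets and a second categorical covariate, and (iii) for one covariate and binary labels, pruning at the cost achieved by FACS.

Several questions remain. We do not know whether the step $2^{\ell-1}$ can be made linear in $\ell$, and we have not treated three covariates or pruning with two. It would also be useful to have a version of Theorem 1 that excludes zeros only near a segment of the real axis.

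## References

[1] L. Papaxanthos, F. Llinares-López, D. Bodenham, K. Borgwardt. Finding significant combinations of features in the presence of categorical covariates. *NIPS*, 2016.

[2] R. E. Tarone. A modified Bonferroni method for discrete data. *Biometrics*, 1990.

[3] A. Terada, M. Okada-Hatakeyama, K. Tsuda, J. Sese. Statistical significance of combinatorial regulations. *PNAS*, 2013.

[4] R. Dey, E. M. Schmidt, G. R. Abecasis, S. Lee. A fast and accurate algorithm to test for binary phenotypes and its application to PheWAS. *Am. J. Hum. Genet.*, 2017.

[5] R. Lugannani, S. Rice. Saddle point approximation for the distribution of the sum of independent random variables. *Adv. Appl. Probab.*, 1980.

[6] J. Robinson. Saddlepoint approximations for permutation tests and confidence intervals. *J. R. Stat. Soc. B*, 1982.

[7] H. Y. He, K. Basu, Q. Zhao, A. B. Owen. Permutation p-value approximation via generalized Stolarsky invariance. arXiv:1603.02757.

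[8] Z. Niu, Z. Huang, J. Ray Choudhury, E. Katsevich. Saddlepoint approximations for plug-in resampling. arXiv:2407.08911.

[9] P. Tian, F. Yang, P. Ding. Stratified permutational Berry-Esseen bounds and their applications to statistics. arXiv:2503.13986.

[10] A. M. Zubkov, A. A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.*, 2013.

[11] D. Alfers, H. Dinges. A normal approximation for Beta and Gamma tail probabilities. *Z. Wahrsch. verw. Gebiete*, 1984.

[12] P. Harremoës, G. Tusnády. Information divergence is more $\chi^2$-distributed than the $\chi^2$-statistics. *ISIT*, 2012.

[13] P. Harremoës. Mutual information of contingency tables and related inequalities. arXiv:1402.0092.

[14] J. L. Lebowitz, B. Pittel, D. Ruelle, E. R. Speer. Central limit theorems, Lee-Yang zeros, and graph-counting polynomials. *J. Combin. Theory A*, 2016.

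[15] M. Michelen, J. Sahasrabudhe. Central limit theorems and the geometry of polynomials. arXiv:1908.09020.

[16] A. Eremenko, A. Fryntov. Stability in the Marcinkiewicz theorem. *J. Math. Phys. Anal. Geom.*, 2021.

[17] J. Bretagnolle, P. Massart. Hungarian constructions from the nonasymptotic viewpoint. *Ann. Probab.*, 1989.

[18] S. W. Graham, J. D. Vaaler. A class of extremal functions for the Fourier transform. *Trans. AMS*, 1981.

[19] Y. Alimohammadi, N. Anari, K. Shiragur, T.-D. Vuong. Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. *STOC*, 2021.

[20] C. M. Newman. Inequalities for Ising models and field theories which obey the Lee-Yang theorem. *Comm. Math. Phys.*, 1975.

# Supplementary Material

## 1 Proofs of the lemmas, theorems and their consequences

**Proof of Lemma 1.** The tilted law $e^{\tau x}dP(x)/M(\tau)$ is supported in $[a,b]$. It converges weakly to the point mass at $b$ as $\tau\to+\infty$, and to that at $a$ as $\tau\to-\infty$. Therefore
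$$M(\tau+iy)/M(\tau)\to e^{iby}\quad\text{or}\quad e^{iay},\tag{4}$$
respectively, uniformly for $y$ in bounded sets. Taking continuous logarithms along $0\le y\le\eta$ shows that $\mathrm{Im}\,K(\tau+i\eta)/\eta$ tends to $b$ and to $a$.

Now consider $R(t)=M(t-2i\eta)/M(t)$, which is analytic on $0\le\mathrm{Im}\,t\le\eta$.

- On the real axis, $|R|\le1$ by the triangle inequality.
- On the upper edge, the numerator and denominator are conjugate, so $|R|=1$.
- At both ends of the strip, $|R|\to1$ uniformly, by (4).

The maximum principle gives $|R|\le1$ throughout. At $t=\tau+i(\eta-\varepsilon)$ this says
$$|M(\tau+i(\eta+\varepsilon))|\le|M(\tau+i(\eta-\varepsilon))|.$$
Letting $\varepsilon\downarrow0$ yields $\mathrm{Im}\,K'(\tau+i\eta)=-\partial_\eta\log|M(\tau+i\eta)|\ge0$.

Thus $\mathrm{Im}\,K'$ is harmonic and nonnegative on $0<\mathrm{Im}\,t<\Delta$. It is not identically zero, since $K''(0)>0$, so it is strictly positive. Together with the two limits, this gives the bijection. $\square$

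**Proof of Lemma 2.** We use induction on $m$, removing one sign change as in Laguerre's proof of Descartes' rule. The functions $A_m$ and $B_1$ are nonnegative everywhere, which settles $m=1$.

Reflecting $x\mapsto-x$, $\tau\mapsto-\tau$ and multiplying $\nu$ by $(-1)^m$ preserves the hypotheses. It exchanges the claims for $B_j$ and $A_{m+1-j}$. In the inductive step it therefore suffices to treat $A_j$ with $j<m$.

The measure $d\tilde\nu=(q_m-x)\,d\nu$ satisfies the sign hypothesis with cuts $q_1,\dots,q_{m-1}$. For each $G\in\{L,A_j,B_j\}$, the corresponding function for $\tilde\nu$ is
$$\tilde G(\tau)=-e^{q_m\tau}\frac d{d\tau}\big(e^{-q_m\tau}G(\tau)\big).$$
For $0\le i<m$, the function $(-1)^ie^{-q_m\tau}L(\tau)$ is positive at $u_i$ and negative at $u_{i+1}$. The mean value theorem gives $\tilde u_i\in(u_i,u_{i+1})$ with $(-1)^i\tilde L(\tilde u_i)>0$. So the inductive hypothesis applies to $\tilde\nu$. Since $\tilde u_{j-1}<u_j<\tilde u_j$, it shows that:

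- $e^{-q_m\tau}A_j(\tau)$ is nonincreasing on $(-\infty,u_j]$;
- $e^{-q_m\tau}B_j(\tau)$ is nonincreasing on $[u_j,\infty)$.

The second function tends to 0 at $+\infty$, because $q_j<q_m$. Hence $B_j(u_j)\ge0$, and
$$A_j(u_j)=B_j(u_j)+(-1)^jL(u_j)>0.$$
The first monotonicity now gives $A_j>0$ on $(-\infty,u_j]$. $\square$

**Proof of Lemma 3.** Put $Y=X-s-1$ and
$$H_\tau(z)=\frac1{2\pi i}\int_{\mathcal C(\tau)}\frac{e^{zt}}{1-e^{-t}}\,dt,$$
so that $J(s)=EH_{\tau_s}(Y)$. The only pole in the strip is $t=0$, with residue 1. Differentiating with respect to the endpoints gives
$$\partial_\tau H_\tau(z)=\frac{e^{z\tau}\sin\pi z}{\pi(1+e^{-\tau})}.$$
Straighten the path to a vertical segment, picking up the residue when $\tau<0$. For $z\ge0$ this shows that $H_\tau(z)\to1$ as $\tau\to-\infty$. For $z<0$ it shows that $H_\tau(z)\to0$ as $\tau\to+\infty$. Consequently
$$J(s)-P(Y\ge0)=\int_{-\infty}^{\tau_s}\frac{E[e^{uY}\sin\pi Y;\,Y\ge0]}{\pi(1+e^{-u})}\,du-\int_{\tau_s}^{\infty}\frac{E[e^{uY}\sin\pi Y;\,Y<0]}{\pi(1+e^{-u})}\,du.\tag{5}$$
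Fubini's theorem applies because $Y$ is bounded and $|\sin\pi z|\le\pi|z|$. We show that the first integrand in (5) is nonnegative and the second nonpositive.

Let $q_1<\dots<q_m$ be the points of $s+\mathbb Z$ in $(a,b)$. Put $d\nu(x)=\pm\sin(\pi(x-s))\,dP(x)$, with the sign chosen so that the density is positive just to the left of $q_1$. This measure satisfies the sign hypothesis of Lemma 2, and
$$L(u)=\pm\,\mathrm{Im}\big(e^{-i\pi s}M(u+i\pi)\big)=\pm|M(u+i\pi)|\sin\big(\pi(\xi(u)-s)\big).$$
By Lemma 1, $\xi$ is an increasing bijection onto $(a,b)$. So points $u_i$ with $\xi(u_i)\in U_i$ exist, and any such points satisfy the remaining hypothesis of Lemma 2.

Suppose first that $s+1<b$. Then $s=q_{j-1}$ and $s+1=q_j$ for some $j$. Up to positive factors, the two integrands in (5) are $A_j(u)$ and $-B_j(u)$. We have $u_j>\tau_s$, and $u_{j-1}$ can be chosen arbitrarily close to $\tau_s$. Lemma 2 gives both required signs.

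Suppose instead that $s+1\ge b$. Then $Y\le0$, so the first integrand vanishes. The second has the sign of $\sin(\pi(\xi(u)-s-1))$. This is negative for $u>\tau_s$, because there $s<\xi(u)<b\le s+1$. $\square$

**Proof of Lemma 4.** Write $f(t)=K(t)-st$, $I=I(s)$ and $r=r(s)$. Let $\tau_0$ solve $K'(\tau_0)=s$. Then $f(\tau_0)=-I$, and $\tau_0$ is nonzero with the sign of $r$.

*The curve of steepest descent.* The function $\mathrm{Im}\,K(\tau+i\eta)/\eta$, extended by $K'(\tau)$ at $\eta=0$, is smooth and even in $\eta$. For each $|\eta|\le\pi$ it has positive $\tau$-derivative and range $(a,b)$. This follows from Lemma 1 for $\eta\ne0$ and is standard for $\eta=0$. By the implicit function theorem, it equals $s$ exactly on a smooth curve
$$\gamma(\eta)=\tau(\eta)+i\eta,\qquad|\eta|\le\pi.$$
This curve is symmetric under conjugation, with $\tau(0)=\tau_0$ and $\tau(\pi)=\tau_s$.

In $0<\mathrm{Im}\,t\le\pi$, the function $f$ is real exactly on $\gamma$. For $\eta>0$, let $g$ be the real number $\frac d{d\eta}f(\gamma(\eta))$. Then
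$$1=\mathrm{Im}\,\gamma'=g\cdot\mathrm{Im}\big(1/f'(\gamma)\big).$$
Since $\mathrm{Im}\,f'>0$, we get $g<0$. We may therefore write $f(\gamma(\eta))=-(r^2+v(\eta)^2)/2$, where $v$ increases from $v(0)=0$.

*Comparison of two angles.* It follows that $2(f+I)$ omits $[0,\infty)$ on $0<\mathrm{Im}\,t\le\pi$. Let $u$ be its analytic square root with positive imaginary part. Then $u(\gamma(\eta))=iv(\eta)$.

Just above the real axis, $\mathrm{Im}\,f$ is positive to the right of $\tau_0$ and negative to the left. Hence $u$ extends continuously to the real axis, with
$$u(\tau)=\mathrm{sgn}(\tau-\tau_0)\sqrt{2(f(\tau)+I)}.$$
This function is strictly increasing, and $u(0)=-r$. Consider
$$\Theta(t)=\arg(u(t)+r)-\arg(1-e^{-t}),$$
with both arguments in $[0,\pi]$. It is bounded and harmonic on $0<\mathrm{Im}\,t<\pi$, and continuous up to the boundary except at 0.

On the positive real axis both arguments are 0, and on the negative real axis both are $\pi$. On the upper edge the second argument is 0. The boundary values of $\Theta$ are thus nonnegative. The maximum principle for bounded harmonic functions allows finitely many exceptional boundary points, here 0 and the two ends of the strip, so $\Theta\ge0$. On $\gamma$ this reads
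$$\theta(\eta):=\arg(1-e^{-\gamma(\eta)})\le\arg(r+iv(\eta)),\qquad 0\le\eta\le\pi.\tag{6}$$

*Integration.* Let $\chi=1$ if $r<0$ and $\chi=0$ otherwise. Moving the path in (2) onto $\gamma$ picks up the residue $\chi$. Since $dt/(e^t-1)=d\log(1-e^{-t})$ and $f$ is real on $\gamma$, conjugate symmetry gives
$$J(s)=\chi+\frac1\pi\int_0^\pi e^{f(\gamma(\eta))}\,d\theta(\eta).$$
We have $\theta(0)=\pi\chi$ and $\theta(\pi)=0$. Integrate by parts, apply (6), and extend the range of $v$ to infinity:
$$\begin{aligned}J(s)&=\chi-\chi e^{-I}+\frac1\pi\int_0^\pi\theta\,d\big(-e^{f(\gamma)}\big)\\&\le\chi-\chi e^{-I}+\frac1\pi\int_0^\infty\arg(r+iv)\,v\,e^{-(r^2+v^2)/2}\,dv\\&=\chi+\frac1\pi\int_0^\infty\frac{r}{r^2+v^2}\,e^{-(r^2+v^2)/2}\,dv.\end{aligned}$$
The last line is a second integration by parts. Its final term equals $\mathrm{sgn}(r)\bar\Phi(|r|)$, as one sees by computing the planar Gaussian measure of a half-plane in polar coordinates (Craig's formula). The right side is therefore $\bar\Phi(r)$. $\square$

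**Proof of Theorem 1.** The second inequality in (1) is the first one applied to $-X$ at $-s$, so we prove the first.

Let $s\in(a,b)$. For small $\varepsilon>0$, the variable $X/(h+\varepsilon)$ satisfies (N) at the point $(s-\varepsilon)/(h+\varepsilon)$. The signed root is unchanged when the variable and the point are rescaled together. Lemmas 3 and 4 therefore give
$$P(X\ge s+h)\le\bar\Phi(r(s-\varepsilon)),$$
and we let $\varepsilon\downarrow0$.

For $s\ge b$ the left side is 0, and for $s<a$ the right side is 1. For $s=a$ we have $\Phi(r(a))\le e^{-I(a)}=P(X=a)$, so $P(X\ge a+h)\le1-P(X=a)\le\bar\Phi(r(a))$.

For optimality, let $X=0$ with probability $\varepsilon$ and $X=h$ otherwise. Then $h$ is a step. Fix $c\in(0,1)$ and put $s=(1-c)h$. As $\varepsilon\downarrow0$ we have $s<\mu$ and $I(s)=c\log(1/\varepsilon)+O(1)$. For small $\varepsilon$ it follows that
$$\bar\Phi(r(s))=1-\varepsilon^{c+o(1)}<1-\varepsilon=P(X\ge s+ch).$$
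Replacing $X$ by $-X$ handles the other inequality. $\square$

**Proof of Corollary 1.** Rescale so that $h=1$. The function $G(z)=K'(\log z)$ is analytic off $(-\infty,0]$ and real on $(0,\infty)$. By Lemma 1 it maps the upper half-plane into itself. Nevanlinna's representation of such functions gives
$$G'(z)=\beta+\int_{[0,\infty)}(\lambda+z)^{-2}d\rho(\lambda),$$
with $\beta\ge0$ and a positive measure $\rho$.

So $K''(t)=e^tG'(e^t)$ is a positive mixture of the functions $e^t$ and $e^t/(\lambda+e^t)^2$. Each has logarithmic derivative in $[-1,1]$. Hence $\sigma^2e^{-|t|}\le K''(t)\le\sigma^2e^{|t|}$ for real $t$.

Integrate twice and take Legendre transforms. With $u=|s-\mu|/\sigma^2$, this gives
$$I(s)\ge\sigma^2\psi(u),\qquad\text{and}\qquad I(s)\le\sigma^2\psi(-u)\ \text{ if }u\le1.$$
The first bound and Theorem 1 prove (i).

The function $\psi(y^2-1)-2(y-1)^2$ vanishes at $y=1$ and has derivative $4(y\log y-y+1)\ge0$ for $y>0$. Therefore
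$$|r(s)|\ge2\sigma(\sqrt{1+u}-1),\qquad\text{and}\qquad|r(s)|\le2\sigma(1-\sqrt{1-u})\ \text{ if }u\le1.\tag{7}$$
We claim that for all real $z$,
$$r(\mu+\sigma z-z^2/4)\le z\le r(\mu+\sigma z+z^2/4).$$
By symmetry, assume $z\ge0$. The right inequality follows from (7), and so does the left one when $z\le2\sigma$. When $z>2\sigma$, the left side is at most $r(\mu+\sigma^2)\le2\sigma$.

If $F$ is the distribution function of $X$, Theorem 1 now gives
$$F(\mu+\sigma z-z^2/4-1)\le\Phi(z)\le F(\mu+\sigma z+z^2/4+1).$$
The right inequality bounds $F^{-1}(\Phi(z))$ from above. The left one, applied at $z'\uparrow z$, bounds it from below. Hence $F^{-1}(\Phi(Z))$ is a coupling that satisfies (ii).

For (iii), put $w=(s-\mu)/\sigma$ and $z=r(s)$, which have the same sign. There are two cases.

- If $|z|\le2\sigma$, then (7) gives $|w-z|\le z^2/(4\sigma)\le|z|/2$. So $|\Phi(z)-\Phi(w)|\le(z/2)^2\varphi(z/2)/\sigma\le0.294/\sigma$.
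- If $|z|>2\sigma$, then (7) gives $|w|>\sigma$. So $|\Phi(z)-\Phi(w)|\le\bar\Phi(\sigma)\le\tfrac12e^{-\sigma^2/2}\le0.304/\sigma$.

Finally, $\Phi(r(s-1))\le F(s)\le\Phi(r(s+1))$, and moving $s$ by 1 changes $\Phi(w)$ by at most $0.399/\sigma$. The total error is below $0.71/\sigma$. $\square$

**Proof of Theorem 2.** All half-planes below are bounded by a line through the origin. We use the following fact.

(GL) *If all zeros of a polynomial of degree $d$ lie in an open half-plane, then all $d+1$ of its coefficients are nonzero.*

Indeed, by the Gauss-Lucas theorem, no derivative of order at most $d$ vanishes at 0. Applying (GL) to $\prod_i(1+\omega_i\zeta)$ shows that the elementary symmetric polynomials $e_x(\omega)$ do not vanish when all $\omega_i$ lie in one open half-plane.

Let $x_1,\dots,x_k$ and $m_1,\dots,m_\ell$ be the prescribed sizes, and put
$$P_0(t,\theta_1,\dots,\theta_\ell)=\prod_{j=1}^ke_{x_j}\Big(\big(\lambda_ie^{tw_i+\theta_{c'_i}}\big)_{i:\,c_i=j}\Big).$$
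Let $P_g(t,\theta_{g+1},\dots,\theta_\ell)$ be the coefficient of $e^{m_1\theta_1+\dots+m_g\theta_g}$ in $P_0$. For $0\le g<\ell$, define the convex open set
$$\Omega_g=\Big\{2^g|\mathrm{Im}\,t|+\max_{j>g}\mathrm{Im}\,\theta_j-\min_{j>g}\mathrm{Im}\,\theta_j<\pi\Big\}.$$
We show by induction that $P_g\ne0$ on $\Omega_g$. For $g=0$, the arguments of all variables of the symmetric polynomials lie in an interval of length less than $\pi$, so the claim holds.

Let $g\le\ell-2$ and $\zeta=e^{\theta_{g+1}}$. Write
$$P_g=\sum_{m=m_-}^{m_+}Q_m\,\zeta^m,$$
where the $Q_m$ depend on $(t,\theta_{g+2},\dots,\theta_\ell)$ and $Q_{m_\pm}\not\equiv0$. The prescribed sizes are feasible, so $P_{g+1}=Q_{m_{g+1}}$ is positive at real points. In particular $m_-\le m_{g+1}\le m_+$.

Substitute $\theta_{g+1}=\theta_\ell\pm R$ with $R$ real. This sends $\Omega_{g+1}$ into $\Omega_g$. As $R\to\infty$, the zero-free functions $\zeta^{-m_\pm}P_g$ converge locally uniformly to $Q_{m_\pm}$. By Hurwitz's theorem, $Q_{m_\pm}$ have no zeros on $\Omega_{g+1}$.

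Fix a point of $\Omega_{g+1}$, and let $\alpha$ and $\beta$ be the least and greatest of $\mathrm{Im}\,\theta_{g+2},\dots,\mathrm{Im}\,\theta_\ell$. Every $\theta_{g+1}$ with $|\mathrm{Im}\,\theta_{g+1}-(\alpha+\beta)/2|\le\pi/2$ gives a point of $\Omega_g$, because
$$2^g|\mathrm{Im}\,t|+(\beta-\alpha)/2+\pi/2<\pi.$$
So the polynomial $\zeta^{-m_-}P_g$ has degree $m_+-m_-$ and has no zeros in a closed half-plane, the origin included. By (GL), $Q_{m_{g+1}}\ne0$. This completes the induction.

Finally, $P_{\ell-1}$ is a positive multiple of $M(t)e^{m_\ell\theta_\ell}$. Hence $M(t)\ne0$ whenever $2^{\ell-1}|\mathrm{Im}\,t|<\pi$, and (3) follows from Theorem 1. $\square$

**Proof of Proposition 1.** Validity is trivial if $V=0$. Otherwise, the event $p^\circ\le\delta$ is the event $|D|\ge d+1$, where $d>0$ solves $2\bar\Phi(\sqrt{2V\psi(d/V)})=\delta$. By Theorem 2 with $\ell=1$ and Corollary 1(i), its probability is at most $\delta$.

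For the envelope, we maximize $T^\circ$ using the identity
$$T^\circ=2\sup_{t\ge0}\{t(|D|-1)-(e^t-1-t)V\}.$$
We treat the two signs of $D$ separately and in the same way. Let $D_j(x)$ be the largest sum of $x$ centred targets in category $j$, after the targets have been multiplied by the chosen sign. For fixed $t>0$, we must maximize
$$\sum_j\big[tD_j(x'_j)-(e^t-1-t)v_j(x'_j)\big]\qquad\text{over }0\le x'_j\le x_j.\tag{8}$$
It suffices to find one short list of support vectors that contains a maximizer of (8) for every $t$, and to evaluate $T^\circ$ on this list.

In the stated binary case, $D_j$ is linear on $[0,x_j]$ and $v_j$ is concave. Each summand of (8) is therefore maximized at $0$ or at $x_j$. For $x_j>0$, the choice $x_j$ is optimal exactly when
$$v_j(x_j)/D_j(x_j)\le t/(e^t-1-t).$$
As in Theorem 2 of [1], the candidates are then the prefixes of the categories sorted by this ratio. Running sums evaluate them all, for a total of $O(k\log k)$ time.

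In general, (8) maximizes a linear functional over the Minkowski sum of the $k$ polygons $\mathrm{conv}\{(D_j(x),v_j(x)):x=0,\dots,x_j\}$. This sum has at most $m$ vertices, and each arises from a feasible support vector. Computing the convex hulls and merging their edges by direction lists these vertices in $O(m\log m)$ time. $\square$
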